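\documentclass[runningheads]{llncs}

\usepackage{amsmath,amsfonts}

\newcommand{\zero}{\texttt{0}}
\newcommand{\one}{\texttt{1}}
\newcommand{\syma}{\texttt{a}}
\newcommand{\symc}{\texttt{c}}

\begin{document}

\title{The Largest Gap between L-systems and Substring Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The repetitiveness measure $\ell$ is the size of the smallest L-system that generates a given string of length $n$. Navarro and Urbina showed that the substring complexity measure $\delta$ can exceed $\ell$ by a factor of order $\sqrt n$, and conjectured that $\delta=O(\ell\sqrt n)$ for all strings.

We refute this conjecture and find the asymptotic value of the largest gap. The maximum of $\delta/\ell$ over the strings of length $n$ is $(1+o(1))\,n(\ln\ln n)^2/\ln^3 n$. Over a fixed alphabet of size $q\ge2$, it is $(\ln q+o(1))\,n\ln\ln n/\ln^3 n$. The conjectured bound does hold when $\ell\le(1/4-\epsilon)\ln^2n/\ln\ln n$ for a fixed $\epsilon>0$, and the constant $1/4$ is optimal. We also separate NU-systems polynomially from both L-systems and macro-schemes. For every fixed $\epsilon>0$, there are strings with NU-systems of constant size that need L-systems of size $\Omega(n^{1/3-\epsilon})$ and macro-schemes of size $\Omega(n^{1-\epsilon})$.
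\keywords{L-systems \and Repetitiveness measures \and Substring complexity}
\end{abstract}

\section{Introduction}

Genome databases, software repositories and document archives hold long strings made mostly of near-copies. Symbol frequencies say little about how far such data can be compressed, and many repetitiveness measures have been proposed for that purpose \cite{Nav21}. The largest gap between two of these measures tells how much can be gained by choosing one compression mechanism over the other.

The usual point of reference is the measure $\delta$ \cite{RRRS13,KNP20}, which is obtained by counting the distinct substrings of each length. Up to constant factors, it bounds from below the size $b$ of the smallest bidirectional macro-scheme, the size $z$ of the Lempel-Ziv parsing, and the size $g$ of the smallest grammar. It is also within a polylogarithmic factor of all three. Thus $\delta$ describes quite accurately what can be achieved by copying substrings.

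Navarro and Urbina \cite{NU21} proposed to compress by iterating a morphism instead. They called the resulting descriptions {\em L-systems}, wrote $\ell$ for the size of the smallest one, and found strings of length $n$ with $\delta=\Omega(\ell\log n)$. They later raised the gap to $\delta=\Theta(\ell\sqrt n)$, and conjectured that $\ell=\Omega(\delta/\sqrt n)$ always holds \cite{NU22}. The journal version of their work \cite{NU25} reports the same factor $\sqrt n$, and we know of no larger one. No fixed system can do better. It produces $O(k^2)$ distinct substrings of length $k$ \cite{ELR75}, and so $\delta=O(\sqrt n)$, with a constant that depends on the system.

The same authors introduced {\em NU-systems} \cite{NU21}, which add substring extraction to L-systems. The corresponding measure $\nu$ is $O(\min(\ell,b))$, and they gave a family where $\min(\ell,b)/\nu=\Omega(\log n/\log\log n)$ \cite[Thm.~2]{NU22}. They asked whether $\nu=\Omega(\ell\log\log n/\log n)$, and whether $\nu=\Omega(\delta/\sqrt n)$, for every string family.

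In this paper we settle the conjecture and both questions in the negative. Let $\lambda=\ln^2n/\ln\ln n$, and let $\epsilon>0$ be fixed. With the size of a system counted as in \cite{NU22}, we prove the following.
\begin{enumerate}
\item The maximum of $\delta/\ell$ over the strings of length $n$ is
$$(1+o(1))\,\frac{n(\ln\ln n)^2}{\ln^3 n}.$$
We also find this maximum, with its leading constant, for each fixed alphabet of size at least two (Theorem~\ref{thm:main}). In particular, some binary strings with asymptotically maximal $\delta$ have L-systems of size $(1+o(1))\lambda$.
\item The largest $\delta$ that an L-system of size at most $m$ can produce goes through three regimes (Theorem~\ref{thm:tradeoff}). It is $\Theta(m\sqrt n)$ for $14\le m\le(1/4-\epsilon)\lambda$. It is $n^{\sqrt\alpha+o(1)}$ for $m=\lfloor\alpha\lambda\rfloor$ with fixed $\alpha\in[1/4,1]$. It is $\Theta(n\log m/\log n)$ for $(1+\epsilon)\lambda\le m\le n$.
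\item There is a string family with $\nu=O(1)$, $\delta=\Omega(n^{1-\epsilon})$ and $\ell=\Omega(n^{1/3-\epsilon})$ (Theorem~\ref{thm:nu}). Hence $\min(\ell,b)/\nu$ can be polynomial in $n$. We do not know whether the exponent $1/3$ is optimal.
\end{enumerate}

Our L-systems permute symbols along cycles of distinct prime lengths. This way of obtaining a long period goes back to Landau \cite{Lan03}, and in the theory of L-systems it appears in Vit\'anyi's study of the size of finite D0L languages \cite{Vit74}. We show that it produces an almost linear $\delta$, and that an L-system has no other way to exceed the conjectured bound.

\section{Basic concepts}

This section fixes the notation and states the known results that we use. Asymptotic notation refers to $n\to\infty$ unless another variable is indicated, and $f\sim f'$ means $f=(1+o(1))f'$.

\subsection{Strings and morphisms}

We write $|w|$ for the length of a string $w$, $w[i:j]$ for its substring from position $i$ to position $j$, and $\varepsilon$ for the empty string. A {\em morphism} on an alphabet $\Sigma$ is a map $\varphi:\Sigma^*\to\Sigma^*$ with $\varphi(xy)=\varphi(x)\varphi(y)$. It is specified by its {\em rules} $a\to\varphi(a)$, for $a\in\Sigma$. It is {\em non-erasing} if no $\varphi(a)$ is empty, and a {\em coding} if every $\varphi(a)$ is a single symbol.

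\subsection{Repetitiveness measures}

Let $P_w(k)$ be the number of distinct substrings of length $k$ in $w$. Then $\delta(w)=\max_{k\ge1}P_w(k)/k$. Suppose that $w$ has length $n$ and uses at most $q$ symbols, with $2\le q\le n$. Since $P_w(k)\le\min(q^k,n)$ and $q^k/k$ does not decrease with $k$,
\begin{equation}\label{eq:trivial}
\delta(w)\le n/\lfloor\log_q n\rfloor .
\end{equation}

The measures $b$, $z$ and $g$, the size $\gamma$ of the smallest string attractor, and the size $g_{rl}$ of the smallest run-length grammar are all $\Omega(\delta)$ and $O(g)$; see \cite{Nav21}. We also need the bounds $g=O(\delta\log^2n)$ \cite{KNP20,Cha05} and $g=O(n/\log_q n)$. The latter is given by the LZ78 parsing \cite{ZL78}.

\subsection{Primes and cyclic strings}

Let $S_k$ and $Q_k$ be the sum and the product of the first $k$ primes. By the prime number theorem, as $k\to\infty$,
\begin{equation}\label{eq:pnt}
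2S_k\sim k^2\ln k \qquad\text{and}\qquad \ln Q_k\sim k\ln k .
\end{equation}
Let $G(x)$ be the largest least common multiple of positive integers whose sum is at most $x$. Landau \cite{Lan03} proved that $\ln G(x)\sim\sqrt{x\ln x}$ as $x\to\infty$. Recall that $\lambda=\ln^2n/\ln\ln n$. For each fixed $\alpha>0$, it follows that
\begin{equation}\label{eq:landau}
G(\alpha\lambda/2)=n^{\sqrt\alpha+o(1)} .
\end{equation}

Finally, we use de Bruijn sequences of arbitrary length. For all $p,q\ge2$ there is a cyclic string of length $p$ over $q$ symbols whose $p$ cyclic substrings of length $\lceil\log_q p\rceil$ are distinct; see Nellore and Ward \cite{NW22}.

\section{The measure $\ell$}\label{sec:ell}

An {\em L-system} \cite{NU22} is a tuple $(\Sigma,\varphi,\tau,s,d,n)$. Here $\varphi$ is a non-erasing morphism on $\Sigma$, $\tau$ is a coding on $\Sigma$, the {\em axiom} $s$ is a non-empty string, and $|\varphi^d(s)|\ge n$. The system generates $w=\tau(W)$, where $W=\varphi^d(s)[1:n]$. Its {\em size} is
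$$m=\sum_{a\in\Sigma}|\varphi(a)|+|s|+|\Sigma|+2,$$
and $\ell(w)$ is the least size of a system that generates $w$. We write $\sigma=|\Sigma|$, and note that $\sigma\le m/2$. It is customary to require $d=n^{O(1)}$. Our constructions have $d\le n$, and our bounds on arbitrary systems hold for every $d$.

\subsection{Types of symbols}

A symbol $a$ is {\em bounded} if the lengths $|\varphi^h(a)|$, $h\ge0$, are bounded, and {\em growing} otherwise. The image of a bounded symbol has only bounded symbols, and the image of a growing symbol has at least one growing symbol.

A symbol $a$ is {\em cyclic} if $\varphi^p(a)=a$ for some $p\ge1$. As $\varphi$ is non-erasing, it acts on the cyclic symbols as a permutation. Let $\Lambda_k$ be the largest least common multiple of the lengths of at most $k$ cycles of this permutation, with $\Lambda_k=1$ if there are no cycles. The cycles are disjoint, so $\Lambda_k\le G(m/2)$.

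The next facts are standard. We prove them because their dependence on $\sigma$ matters here.

\begin{lemma}\label{lem:types}
Let $a\in\Sigma$.
\begin{enumerate}
\item[(a)] If $a$ is bounded and $h\ge\sigma$, then $\varphi^h(a)$ has only cyclic symbols.
\item[(b)] If $a$ is growing, then there are $i\ge0$ and $c\ge1$ with $i+c\le\sigma$, and a symbol $y$ in $\varphi^i(a)$, such that $\varphi^c(y)=uyv$ with $uv\ne\varepsilon$.
\item[(c)] If $a$ is growing, then $|\varphi^h(a)|>h/\sigma$ for all $h\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each symbol of $\varphi^\sigma(a)$ ends a sequence $a=a_0,a_1,\dots,a_\sigma$ in which $a_{j+1}$ occurs in $\varphi(a_j)$. Some symbol repeats in it, say $y=a_i=a_{i+c}$, and so $\varphi^c(y)=uyv$. If $uv\neq\varepsilon$, then $y$ is growing, and hence so is $a$. If $uv=\varepsilon$, then $y$ is cyclic, and hence so is $a_\sigma$. This proves (a), and choosing $a_\sigma$ to be growing proves (b).

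By (b), $\varphi^\sigma$ maps each growing symbol to at least two symbols. If $a$ is growing, then every $\varphi^h(a)$ has a growing symbol, so $|\varphi^{h+\sigma}(a)|>|\varphi^h(a)|$. Thus $|\varphi^h(a)|\ge1+\lfloor h/\sigma\rfloor$, which proves (c). \qed
\end{proof}

\subsection{Derivation trees}\label{sec:trees}

The {\em derivation tree} has a root of height $d+1$ whose children spell $s$. A node with label $a$ and height $h\in[1,d]$ has children of height $h-1$ that spell $\varphi(a)$. The leaves have height $0$, and the first $n$ of them spell $W$. We call a node bounded, growing or cyclic according to its label.

To count substrings we adapt a well-known argument for grammars \cite{Cha05}. A {\em cut} is a pair $(x,y)$ of non-empty strings such that $xy$ is the axiom or the right-hand side of a rule. There are fewer than $m$ cuts. Fix $k\ge2$. For $1\le i<k$ and $h\ge0$, the {\em window} $(x,y,i,h)$ consists of the last $i$ symbols of $\varphi^h(x)$ followed by the first $k-i$ symbols of $\varphi^h(y)$. It exists if both strings are long enough.

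An occurrence in $W$ of a string of length $k$ has {\em height} $h$ if the lowest common ancestor of its leaves has height $h+1$. The occurrence extends over at least two children of that ancestor, so it spells a window $(x,y,i,h)$. Therefore, the occurrences of any one height spell at most $m(k-1)$ distinct strings.

\section{A family where $\ell$ is almost $n$ times smaller than $\delta$}

Our strings list the integers $0,1,2,\dots$, each one written as its residues modulo several primes. A few consecutive symbols then identify a position, while the system needs only one symbol per residue.

\begin{lemma}\label{lem:crt}
Let $p_1,\dots,p_k$ be distinct primes with sum $S$ and product $Q$, and let $n>k$. Some string of length $n$ has $\ell\le 2S+k+5$ and $\delta\ge\min((n-k)/k,\,Q)$.
\end{lemma}

\begin{proof}
Take a symbol $\symc$ and symbols $x_{i,j}$ for $1\le i\le k$, where $j$ is read modulo $p_i$. The axiom is $\symc$, the coding is the identity, $d=n$, and the rules are
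$$\symc\to\symc\,x_{1,0}\,x_{2,0}\cdots x_{k,0},\qquad x_{i,j}\to x_{i,j+1}.$$
The size is $(k+1+S)+1+(S+1)+2=2S+k+5$. The generated string is a prefix of $\symc\,u_0u_1u_2\cdots$, where $u_j=x_{1,j}\cdots x_{k,j}$.

The substring of length $k$ that starts at the $i$-th symbol of $u_j$ is
$$x_{i,j}\cdots x_{k,j}\,x_{1,j+1}\cdots x_{i-1,j+1}.$$
It determines $i$ and the residue of $j$ modulo each prime. By the Chinese remainder theorem, it determines $j$ modulo $Q$. Thus the substrings of length $k$ that start at positions $2,\dots,kQ+1$ are distinct, and $P_w(k)\ge\min(n-k,kQ)$. \qed
\end{proof}

We now choose the primes. On a fixed alphabet we must also encode the residues, and de Bruijn sequences let us do so at almost no cost in size.

\begin{lemma}\label{lem:family}
For all large $n$ there is a string of length $n$ with $\ell\le(1+o(1))\lambda$ and $\delta\ge(1-o(1))\,n\ln\ln n/\ln n$. For each fixed $q\ge2$ there is also one over $q$ symbols with $\ell\le(1+o(1))\lambda$ and $\delta\ge(1-o(1))\,n/\log_q n$.
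\end{lemma}

\begin{proof}
Let $k$ be the least integer with $Q_k\ge n$, and let $p_1<\dots<p_k$ be the first $k$ primes. By (\ref{eq:pnt}), $\ln Q_k\sim k\ln k\sim\ln n$. Hence $k\sim\ln n/\ln\ln n$ and $2S_k\sim\lambda$, and Lemma~\ref{lem:crt} gives the first claim.

For the second claim, let $e_i=\lceil\log_q p_i\rceil$ and $E=e_k+1$. Add to the system $q$ output symbols, among them $\zero$ and $\one$, all fixed by $\varphi$ and $\tau$. Let $C_i$ be a cyclic string of length $p_i$ over the output symbols whose cyclic substrings of length $e_i$ are distinct. Put $\tau(x_{i,j})=C_i[j]$, with indexes modulo $p_i$, and $\tau(\symc)=\zero$. Replace the rule of $\symc$ by $\symc\to\symc u$, where
$$u=\one^E\zero\,\prod_{i=1}^k\bigl(x_{i,0}\,x_{i,1}\cdots x_{i,e_i-1}\,\zero\bigr).$$
We have $|u|=\log_q Q_k+O(k)\sim\log_q n$, and the size is $2S_k+|u|+2q+5\sim\lambda$.

After an initial $\zero$, the generated string runs through the blocks $\tau(\varphi^j(u))$, for $j=0,1,\dots$ Block $j$ consists of $\one^E\zero$ and of $k$ fields, each followed by $\zero$. The $i$-th field is the substring of $C_i$ of length $e_i$ that starts at $j$, so it determines $j$ modulo $p_i$. The fields are shorter than $E$, so $\one^E$ occurs only at the beginning of blocks.

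Consider a substring of length $K=|u|+E$ that starts in block $j$. It contains $\one^E$, which reveals its starting offset within the block. For each $i$, it also contains the whole $i$-th field of block $j$ or of block $j+1$, and the offset tells which. So it determines $j$ modulo $Q_k$. Since $j<n\le Q_k$, it determines its own position. Therefore $\delta\ge(n-K)/K\sim n/\log_q n$. \qed
\end{proof}

By (\ref{eq:trivial}), the strings of the second family have asymptotically the largest $\delta$ possible on their alphabet, although their L-systems have polylogarithmic size.

\section{The gap cannot be larger}

The next lemma shows that the conjectured bound $\delta=O(\ell\sqrt n)$ lacks just one term, which comes from the cyclic symbols.

\begin{lemma}\label{lem:key}
If an L-system of size $m$ generates a string $w$ of length $n$, then for all $k\ge1$,
$$P_w(k)/k\le m\,(\Lambda_k+4\sqrt n).$$
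In particular, $\delta\le\ell\,(G(\ell/2)+4\sqrt n)$ for every string.
\end{lemma}

\begin{proof}
The claim is immediate if $k=1$, since $P_w(1)\le\sigma$. It is also immediate if $\sigma>\sqrt n$, since then $m\sqrt n>n$. Assume that $k\ge2$ and $\sigma\le\sqrt n$, and let $H=\lceil\sqrt n\rceil$. As $P_w(k)\le P_W(k)$, we count the substrings of $W$. We split their occurrences into three classes.

The first class holds the occurrences of height less than $H$. By Section~\ref{sec:trees}, they spell at most $m(k-1)H$ strings.

The second class holds the other occurrences that have only cyclic symbols. Fix a cut $(x,y)$ and an offset $i$. Let $h_0$ be the least $h$, if any, for which the window $(x,y,i,h)$ exists and has only cyclic symbols, and call this window $v$. Since $\varphi$ maps each cyclic symbol to a single cyclic symbol, the window $(x,y,i,h)$ equals $\varphi^{h-h_0}(v)$ for every $h\ge h_0$. The symbols of $v$ lie on at most $k$ cycles, so this sequence takes at most $\Lambda_k$ values. The class therefore spells at most $m(k-1)\Lambda_k$ strings.

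An occurrence in the third class has height at least $H$ and contains a leaf that is not cyclic. The ancestor of height $H$ of that leaf is growing, by Lemma~\ref{lem:types}(a). The occurrence is not contained below this ancestor, so it crosses one of the two ends of the ancestor's interval of leaves. For a given ancestor, at most $2(k-1)$ occurrences do so. By Lemma~\ref{lem:types}(c), each growing node of height $H$ has more than $H/\sigma$ leaves, so at most $n\sigma/H+1$ such nodes have a leaf in $W$.

Adding up, and using $2\sigma\le m$ and $\sqrt n\le H\le\sqrt n+1$, we obtain
$$\frac{P_W(k)}{k}\le mH+m\Lambda_k+\frac{2n\sigma}{H}+2\le m\Lambda_k+2m\sqrt n+m+2,$$
which is at most $m(\Lambda_k+4\sqrt n)$. \qed
\end{proof}

It follows that an almost linear gap needs systems as large as those of Lemma~\ref{lem:family}.

\begin{lemma}\label{lem:threshold}
For each fixed $c>0$, the strings of length $n$ with $\delta/\ell\ge n/\ln^c n$ satisfy $\ell\ge(1-o(1))\lambda$.
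\end{lemma}

\begin{proof}
Fix $0<\alpha<1$. If $\ell\le\alpha\lambda$, then Lemma~\ref{lem:key} and (\ref{eq:landau}) give $\delta/\ell\le n^{\sqrt\alpha+o(1)}+4\sqrt n$. For large $n$ this is less than $n/\ln^c n$. \qed
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Over all the strings of length $n$, with no restriction on the alphabet,
$$\max_w\frac{\delta(w)}{\ell(w)}\sim\frac{n(\ln\ln n)^2}{\ln^3n}.$$
Over the strings of length $n$ on a fixed alphabet of size $q\ge2$,
$$\max_w\frac{\delta(w)}{\ell(w)}\sim\ln q\cdot\frac{n\ln\ln n}{\ln^3n}.$$
\end{theorem}

\begin{proof}
Lemma~\ref{lem:family} gives both lower bounds. For the upper bounds we may assume that $\delta/\ell\ge n/\ln^3n$. Then $\ell\ge(1-o(1))\lambda$ by Lemma~\ref{lem:threshold}. Together with (\ref{eq:trivial}), this settles the case of a fixed alphabet.

For the general case, take a system of size $m=\ell$ and a length $k$ with $\delta=P_w(k)/k$. As $P_w(k)\le n$, we have $\delta/\ell\le n/(km)$, and hence $km\le\ln^3n$. It remains to show that $k\ge(1-o(1))\ln n/\ln\ln n$.

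By Lemma~\ref{lem:key}, $\Lambda_k\ge n/\ln^3n-4\sqrt n=n^{1-o(1)}$. The number $\Lambda_k$ is at most the product of the lengths of some $j\le k$ distinct cycles, and these lengths add up to less than $m$. The inequality of arithmetic and geometric means gives $(m/j)^j\ge\Lambda_k$, and so
\begin{equation}\label{eq:amgm}
j\ln(m/j)\ge(1-o(1))\ln n .
\end{equation}
We use this inequality twice. Since $m/j\le\ln^3n$, it first gives $j=\Omega(\ln n/\ln\ln n)$. Consequently,
$$m/j\le km/j^2=O(\ln n\,(\ln\ln n)^2),$$
and so $\ln(m/j)\le(1+o(1))\ln\ln n$. Now (\ref{eq:amgm}) gives $k\ge j\ge(1-o(1))\ln n/\ln\ln n$. \qed
\end{proof}

The system of Lemma~\ref{lem:crt} is prolongable (its axiom is a symbol $\symc$ with a rule $\symc\to\symc u$, $u\ne\varepsilon$) and has the identity coding. So the first formula also holds for the variants $\ell_m$, $\ell_d$ and $\ell_p$ of \cite{NU22}, which impose one or both of these restrictions. Up to constant factors, it also holds for the usual copy-based measures in place of $\delta$.

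\begin{corollary}
For each $\mu\in\{\gamma,b,z,g_{rl},g\}$, the maximum of $\mu/\ell$ over all the strings of length $n$ is $\Theta(n(\log\log n)^2/\log^3n)$.
\end{corollary}

\begin{proof}
The lower bound follows from $\mu=\Omega(\delta)$. For the upper bound it suffices to take $\mu=g$ and to assume $g/\ell\ge n/\ln^3n$. As $g=O(n)$, the string uses at most $\ell=O(\log^3n)$ symbols, and so $g=O(n\log\log n/\log n)$. Moreover, $g=O(\delta\log^2n)$ implies $\delta/\ell=\Omega(n/\log^5n)$, and so $\ell=\Omega(\lambda)$ by Lemma~\ref{lem:threshold}. \qed
\end{proof}

\section{How $\delta$ depends on the size of the system}

Let $\Delta(n,m)$ be the largest value of $\delta$ among the strings of length $n$ with $\ell\le m$. We first show that the term $m\sqrt n$ of Lemma~\ref{lem:key} is needed. The construction modifies that of \cite[Lemma~1]{NU22} by making the runs grow more slowly.

\begin{lemma}\label{lem:sqrt}
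If $14\le m\le\sqrt n$, then $\Delta(n,m)=\Omega(m\sqrt n)$.
\end{lemma}

\begin{proof}
Let $t=\lfloor(m-8)/6\rfloor\ge1$. Take the symbols $\symc,\syma,\#_1,\dots,\#_t,y_0,\dots,y_{t-1}$, the axiom $\symc$, the identity coding, and $d=n$. The morphism fixes $\syma$ and each $\#_i$, and its other rules are
$$\symc\to\symc\,\#_1y_0\,\#_2y_0\cdots\#_ty_0,\qquad y_i\to y_{i+1}\ \ (i<t-1),\qquad y_{t-1}\to\syma y_0 .$$
The size is $6t+8\le m$, and $w$ is a prefix of
$$\symc\,\prod_{h\ge0}\ \prod_{i=1}^t\ \#_i\,\syma^{\lfloor h/t\rfloor}\,y_{h\bmod t}.$$
The block $\#_i\syma^{\lfloor h/t\rfloor}y_{h\bmod t}$ determines $i$ and $h$, so it occurs only once.

The $t$ blocks of a given $h$ have total length more than $h$. Hence only blocks with $h\le\sqrt{2n}$ meet $w$, and their lengths are at most $\beta=\lfloor\sqrt{2n}/t\rfloor+2=O(\sqrt n/m)$. Every substring of $w$ of length $2\beta$ contains a whole block, and so it occurs only once. Thus $\delta\ge(n-2\beta+1)/(2\beta)=\Omega(m\sqrt n)$. \qed
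\end{proof}

\begin{theorem}\label{thm:tradeoff}
Fix $\epsilon>0$ and $\alpha\in[1/4,1]$. Then
$$\Delta(n,m)=\begin{cases}
\Theta(m\sqrt n) & \text{if } 14\le m\le(1/4-\epsilon)\lambda,\\
n^{\sqrt\alpha+o(1)} & \text{if } m=\lfloor\alpha\lambda\rfloor,\\
\Theta(n\log m/\log n) & \text{if } (1+\epsilon)\lambda\le m\le n.
\end{cases}$$
\end{theorem}

\begin{proof}
In the first range, $G(m/2)\le\sqrt n$ for large $n$, by (\ref{eq:landau}). The claim follows from Lemmas~\ref{lem:key} and~\ref{lem:sqrt}.

In the second range, the upper bound follows from Lemma~\ref{lem:key} and (\ref{eq:landau}). For the lower bound, take the largest $k$ with $2S_k+k+5\le m$. By (\ref{eq:pnt}), $k^2\ln k\sim\alpha\lambda$. Hence $\ln k\sim\ln\ln n$ and $k\ln k\sim\sqrt\alpha\ln n$. So $Q_k=n^{\sqrt\alpha+o(1)}$, and Lemma~\ref{lem:crt} gives the claim.

In the third range, the upper bound is (\ref{eq:trivial}) with $q=m$. If $m\le\ln^4n$, then $\log m=\Theta(\log\log n)$, and Lemma~\ref{lem:family} gives the lower bound. Otherwise let $k=\lceil2\ln n/\ln m\rceil$. For large $n$ we have $k\le3\ln n/\ln m\le m^{1/4}$, so the prime number theorem provides $k$ primes in $[\sqrt m,2\sqrt m]$. Their product is at least $m^{k/2}\ge n$. Lemma~\ref{lem:crt} then gives a string with $\ell\le4m^{3/4}+m^{1/4}+5\le m$ and $\delta\ge(n-k)/k=\Omega(n\log m/\log n)$. \qed
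\end{proof}

Thus $\delta=O(\ell\sqrt n)$ holds for all strings with $\ell\le(1/4-\epsilon)\lambda$, and it fails by a polynomial factor for some strings with $\ell\le(1/4+\epsilon)\lambda$.

\section{A family where $\nu$ is polynomially smaller than $\ell$ and $b$}

A {\em NU-system} \cite{NU21,NU22} is like an L-system, except that its rules may contain {\em extractions} $a(h)[i:j]$. An extraction stands for the image under $\tau$ of positions $i$ to $j$ of the $h$-th level derived from $a$. The extracted symbols take its place in the rule, and later levels rewrite them like any other symbols \cite[Def.~5 and Thm.~9]{NU21}. Each extraction adds $O(1)$ to the size, its indexes are at most $n$, and circular dependencies are forbidden. The least size of a NU-system that generates $w$ is $\nu(w)$.

The separation in \cite{NU22} bounds $\ell$ from below by counting strings. That method cannot give a polynomial gap, because a string with small $\nu$ has a short description. We use a structural property instead.

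\subsection{A lower bound on $\ell$}

\begin{definition}
Let $t\ge1$ be an integer. A string is {\em $t$-marked} if each of its non-empty substrings contains some symbol at least once and at most $t$ times.
\end{definition}

A system that generates such a string cannot go around a loop too many times.

\begin{lemma}\label{lem:pump}
Suppose that an L-system generates a $t$-marked string, and let $R=(2t+1)\sigma$. Let $v\in\Sigma^*$ be non-empty, $c\ge1$ and $h\ge0$. Then the concatenation of $\varphi^{h}(v),\varphi^{h+c}(v),\dots,\varphi^{h+Rc}(v)$, in this order or in the opposite one, is not a substring of $W$.
\end{lemma}

\begin{proof}
Write $v_j=\varphi^{h+jc}(v)$. We show that a symbol occurring in one of $v_\sigma,\dots,v_R$ occurs in at least $t+1$ of them. The concatenation of these strings then contains each of its symbols more than $t$ times. So does its image under $\tau$, which therefore cannot occur in a $t$-marked string.

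Draw an arc from $a$ to $a'$ whenever $a'$ occurs in $\varphi^c(a)$. A symbol occurs in $v_j$ exactly when it ends a walk of length $j$ from a symbol of $v_0$. Every walk of length at least $\sigma$ contains a closed subwalk of length between $1$ and $\sigma$. If $\sigma\le j\le(t+1)\sigma$, insert $1,\dots,t$ extra copies of such a subwalk. If $(t+1)\sigma<j\le R$, delete such a subwalk $t$ times in succession. In both cases we get $t$ further walks with the same ends. Their lengths are distinct, differ from $j$, and lie in $[\sigma,R]$. \qed
\end{proof}

\begin{lemma}\label{lem:marked}
Every $t$-marked string satisfies $\delta=O(t\,\ell^3)$.
\end{lemma}

\begin{proof}
Take a system of size $m=\ell$, and keep only the first $n$ leaves of its derivation tree and their ancestors. Call a remaining node {\em full} if it has lost no leaves, and {\em branching} if it keeps at least two children. The lowest common ancestor of two or more leaves is branching. So, by Section~\ref{sec:trees}, it suffices to show that the branching nodes have $O(t\sigma^2)$ distinct heights. Let $R=(2t+1)\sigma$ and $D=(R+2)\sigma$.

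\smallskip\noindent{\em Full nodes of height at least $D$ are bounded.}
Suppose that a full node has a growing label $a$ and height $h\ge D$. Take $i,c,y,u,v$ from Lemma~\ref{lem:types}(b), and let $h'=h-i-(R+1)c\ge0$. Then $W$ contains
$$\varphi^{h-i}(y)=\varphi^{h'+Rc}(u)\cdots\varphi^{h'}(u)\;\varphi^{h'}(y)\;\varphi^{h'}(v)\cdots\varphi^{h'+Rc}(v),$$
where the exponents change in steps of $c$. Since $uv\neq\varepsilon$, this contradicts Lemma~\ref{lem:pump}.

\smallskip\noindent{\em Reduction to the rightmost path.}
For $0\le h\le d$, let $\pi_h$ be the ancestor of height $h$ of the $n$-th leaf. Let $a_h$ be its label, and let $l_h$ be the string spelled by its left siblings. These siblings are full, so they are bounded when $h\ge D$. Define
$$J=\{h\in[D,d] \mid l_h\ne\varepsilon\}.$$
Consider a branching node of height more than $D$. If it is the parent of some $\pi_h$, then $h\in J$. Otherwise it lies in the subtree of a left sibling of some $\pi_h$, again with $h\in J$. By Lemma~\ref{lem:types}(a), it is then fewer than $\sigma$ levels below that sibling. In both cases its height differs by at most $\sigma$ from an element of $J$. It therefore suffices to cover $J$ with two intervals of length at most $D$.

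Descendants of bounded nodes are bounded, so there is an $f\in[0,d+1]$ such that $\pi_h$ is growing exactly when $h\ge f$. If $h<f-1-\sigma$, then the parent of $\pi_h$ is cyclic, and $l_h=\varepsilon$. Hence the elements of $J$ below $f$ lie in $[f-1-\sigma,f-1]$.

\smallskip\noindent{\em The growing part of the path.}
Let $F=\max(f,D)$. We finish by showing that $J\cap[F,d]\subseteq[d-D,d]$. This is clear if $F\ge d-D$, so assume that $F<d-D$.

For $F\le h<d$, the node $\pi_h$ is the first growing child of $\pi_{h+1}$. Thus $a_{h+1}$ determines both $a_h$ and $l_h$. Two of the labels $a_d,\dots,a_{d-\sigma}$ are equal, say $a_e=a_{e-c}$ with $d-\sigma\le e-c<e\le d$. It follows that the sequence $l_{e-1},l_{e-2},\dots,l_F$ has period $c$. Let
$$u=\varphi^{c-1}(l_{e-1})\,\varphi^{c-2}(l_{e-2})\cdots\varphi^0(l_{e-c}),$$
and let $h'=e-(R+1)c$, so that $h'\ge d-D>F$. The leaves below $\pi_e$ that lie to the left of those below $\pi_{h'}$ spell
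$$\varphi^{e-1}(l_{e-1})\cdots\varphi^{h'}(l_{h'})=\varphi^{h'+Rc}(u)\cdots\varphi^{h'+c}(u)\,\varphi^{h'}(u).$$
This is a substring of $W$, so $u=\varepsilon$ by Lemma~\ref{lem:pump}. By periodicity, $l_h=\varepsilon$ for all $h\in[F,e-1]$. Hence $J\cap[F,d]\subseteq[e,d]\subseteq[d-D,d]$. \qed
\end{proof}

\subsection{The family}

We now build a counter with $k$ digits, each written in unary. Every stage of the construction enumerates one digit, and the coding applied by the extraction then activates the next digit. Feeding an extracted string to a further iteration is the idea behind the closure of NU-systems under composition \cite[Thm.~9]{NU21}.

\begin{lemma}\label{lem:counter}
For all $k,M\ge2$ there is a $\max(k,M)$-marked string over $k+2$ symbols, of length $n=\Theta(kM^{k+1})$, with $\nu=O(k)$ and $\delta=\Omega(M^k)$.
\end{lemma}

\begin{proof}
Take the symbols $\syma,y_0,\dots,y_k$ and the {\em markers} $\#_1,\dots,\#_k$. The morphism $\varphi$ has the rule $y_1\to\syma y_1$ and fixes the others. The coding $\tau$ maps $y_j$ to $y_{j-1}$ for $j\ge1$, and fixes every other symbol. Define $X_0=y_1\cdots y_k$ and, for $1\le r\le k$,
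$$X_r=\tau\bigl(\varphi^{M-1}(X_{r-1}\#_r)\cdots\varphi^{1}(X_{r-1}\#_r)\,\varphi^{0}(X_{r-1}\#_r)\bigr).$$
Our string is $w=X_k$. To generate it, add symbols $A_1,\dots,A_k$ with the rules
\begin{align*}
A_1&\to y_1\cdots y_k\,\#_1\,A_1,\\
A_r&\to A_{r-1}(M)[1:|X_{r-1}|]\;\#_r\,A_r\qquad(2\le r\le k).
\end{align*}
By induction on $r$, the rule of $A_r$ amounts to $A_r\to X_{r-1}\#_rA_r$, so $\tau$ maps the $M$-th level derived from $A_r$ to $X_rA_r$. The extractions refer only to earlier stages, and their indexes are at most $|X_k|$. With axiom $A_k$, $d=M$ and $n=|X_k|$, we have a NU-system of size $O(k)$ for $w$.

Another induction shows that, for $r\ge1$, the string $X_r$ consists of the blocks
$$\syma^{i_1}y_0\,\syma^{i_2}y_0\cdots\syma^{i_r}y_0\;y_1\cdots y_{k-r},$$
one for each $(i_1,\dots,i_r)\in\{0,\dots,M-1\}^r$, each followed by between $1$ and $r$ markers. The markers of $X_r$ alone spell $Z_r$, where $Z_0=\varepsilon$ and $Z_r=(Z_{r-1}\#_r)^M$. The blocks of $w$ have total length $M^k\cdot k(M+1)/2$, and $|Z_k|\le2M^k$. So $n=\Theta(kM^{k+1})$ and $n\ge kM^{k+1}/2$.

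A block of $w$ has length at most $kM$. Since $3kM\ge2kM+k+1$, every substring of length $3kM$ contains a whole block together with a marker on each side. The blocks are distinct, so such a substring occurs only once. Thus $\delta\ge n/(3kM)-1\ge M^k/6-1$. As also $\delta\ge1$, we get $\delta=\Omega(M^k)$.

Finally, consider a non-empty substring of $w$. If it has no markers, it lies within a block. It then contains $y_0$ between $1$ and $k$ times, or it is $\syma^i$ with $i<M$. Otherwise, let $\#_r$ be its marker of highest index. For $r<k$, each copy of $Z_r$ in $Z_k$ is followed by $\#_{r+1}$. So, whether $r<k$ or $r=k$, the markers of the substring lie in a single copy of $Z_r$, where $\#_r$ occurs $M$ times. Hence $w$ is $\max(k,M)$-marked. \qed
\end{proof}

\begin{theorem}\label{thm:nu}
For every fixed $\epsilon>0$ there is an infinite string family, over an alphabet that depends only on $\epsilon$, with
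$$\nu=O(1),\qquad \delta,\,b=\Omega(n^{1-\epsilon}),\qquad \ell=\Omega(n^{1/3-\epsilon}).$$
There is also an infinite family, over alphabets of size $O(\log n)$, with
$$\nu=O(\log n),\qquad \delta,\,b=\Omega(n/\log n),\qquad \ell=\Omega\bigl((n/\log^2n)^{1/3}\bigr).$$
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:marked}, the strings of Lemma~\ref{lem:counter} have $\ell^3=\Omega(M^k/\max(k,M))$. Recall also that $b=\Omega(\delta)$.

For the first family, fix $k\ge2$ with $1/(k+1)\le\epsilon$ and let $M$ grow. Then $n=\Theta(M^{k+1})$, so $\delta=\Omega(n^{1-1/(k+1)})$ and $\ell^3=\Omega(n^{1-2/(k+1)})$. For the second, take $M=2$ and let $k$ grow. Then $k=\Theta(\log n)$ and $2^k=\Theta(n/\log n)$. \qed
\end{proof}

In particular, neither $\nu=\Omega(\delta/\sqrt n)$ nor $\nu=\Omega(\ell\log\log n/\log n)$ holds in general, even when $\nu$ is constant.

\section{Conclusions and open questions}

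L-systems can be smaller than $\delta$ by a factor of $(1+o(1))\,n(\ln\ln n)^2/\ln^3n$, and by no more. Any gain beyond the order $\sqrt n$ is due to cycles of symbols whose lengths have a large least common multiple. These cycles begin to dominate at size about $\lambda/4$, and at size about $\lambda$ they already bring $\delta$ within a constant factor of what the alphabet allows. NU-systems can exceed the factor $\sqrt n$ polynomially with only constant size.

The corresponding extremal questions for $\nu$ remain open. Theorem~\ref{thm:nu} gives strings with $\delta/\nu=\Omega(n/\log^2n)$. Since $\nu$ is at least the number of distinct symbols, (\ref{eq:trivial}) implies $\delta/\nu=O(n/\log n)$. What is the right order? Can $\ell/\nu$ be as large as $n^{1-o(1)}$? A first step would be to decide whether the cube in Lemma~\ref{lem:marked} is necessary. Finally, it would be useful to have an analogue of Lemma~\ref{lem:key} for NU-systems. For example, does every family with $\nu=O(1)$ satisfy $\delta=O(n^{1-\epsilon})$ for some $\epsilon>0$?

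\begin{thebibliography}{99}

\bibitem{Cha05}
Charikar, M., Lehman, E., Liu, D., Panigrahy, R., Prabhakaran, M., Sahai, A., Shelat, A.: The smallest grammar problem. IEEE Transactions on Information Theory \textbf{51}(7), 2554--2576 (2005)

\bibitem{ELR75}
Ehrenfeucht, A., Lee, K.P., Rozenberg, G.: Subword complexities of various classes of deterministic developmental languages without interactions. Theoretical Computer Science \textbf{1}(1), 59--75 (1975)

\bibitem{KNP20}
Kociumaka, T., Navarro, G., Prezza, N.: Towards a definitive measure of repetitiveness. In: Proc. 14th LATIN, pp. 207--219 (2020)

\bibitem{Lan03}
Landau, E.: \"Uber die Maximalordnung der Permutationen gegebenen Grades. Archiv der Mathematik und Physik (3) \textbf{5}, 92--103 (1903)

\bibitem{Nav21}
Navarro, G.: Indexing highly repetitive string collections, part I: Repetitiveness measures. ACM Computing Surveys \textbf{54}(2), article 29 (2021)

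\bibitem{NU21}
Navarro, G., Urbina, C.: On stricter reachable repetitiveness measures. In: Proc. 28th SPIRE, pp. 193--206 (2021). Numbering follows arXiv:2105.13595

\bibitem{NU22}
Navarro, G., Urbina, C.: L-systems for measuring repetitiveness. arXiv:2206.01688 (2022). A later version appeared in Proc. 34th CPM (2023); numbering follows the arXiv version

\bibitem{NU25}
Navarro, G., Urbina, C.: Repetitiveness measures based on string morphisms. Theoretical Computer Science \textbf{1043}, article 115259 (2025)

\bibitem{NW22}
Nellore, A., Ward, R.: Arbitrary-length analogs to de Bruijn sequences. In: Proc. 33rd CPM. LIPIcs, vol. 223, pp. 9:1--9:20 (2022)

\bibitem{RRRS13}
Raskhodnikova, S., Ron, D., Rubinfeld, R., Smith, A.: Sublinear algorithms for approximating string compressibility. Algorithmica \textbf{65}(3), 685--709 (2013)

\bibitem{Vit74}
Vit\'anyi, P.M.B.: On the size of D0L languages. In: L Systems. LNCS, vol. 15. Springer (1974)

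\bibitem{ZL78}
Ziv, J., Lempel, A.: Compression of individual sequences via variable-rate coding. IEEE Transactions on Information Theory \textbf{24}(5), 530--536 (1978)

\end{thebibliography}

\end{document}
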